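# A Short Proof of Differential Privacy with Bias-Control Limited Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bias-Control Limited (BCL) source, an adversary may bias every bit by $\delta$ and may adaptively fix up to $b$ bits. The main theorem of Yao and Li (ePrint 2015/360) states that an explicit mechanism answers Hamming weight queries accurately and with differential privacy for such a source. Their argument uses Laplace noise, arithmetic coding, a truncation rule and a notion of compact consistent sampling.

We give a short, self-contained proof that needs none of these tools. Our mechanism reads the high-order part of the noise from a run of block majorities, reads the low-order part directly from the source, and rounds the noisy answer. The proof covers every $\delta<1$, every $b$ and every privacy parameter $\xi>0$, whereas the earlier privacy bound always exceeds $1$. It also repairs the theorem, since the earlier mechanism turns out not to be private when $b\ge1$. A separate lower bound shows that our error has the optimal order in $1/\xi$.

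## 1 Introduction

Privacy guarantees are normally proved for an algorithm that tosses fair, independent coins, although physical generators supply no such thing. A classical model of their defects is the Santha-Vazirani (SV) source [SV86], in which each bit has bias at most $\delta$ given its predecessors. Another is the sequential bit-fixing source [LLS89], in which at most $b$ bits are dictated by the past. The Bias-Control Limited source $\mathcal{BCL}(\delta,b)$ of Dodis [Dod01] allows both defects at once. For $\delta>0$ one cannot extract even one nearly fair bit from it.

Differential privacy [DMNS06] asks that changing one record of a database change the probability of each output by a factor of at most $1+\xi$. The expected error $\rho$ should meanwhile be independent of the size of the database. Dodis, López-Alt, Mironov and Vadhan [DLMV12] achieved this with SV sources. They add Laplace noise and then round the result, so that neighboring databases produce a given output on almost the same set of coins. They asked whether less structured sources can also be tolerated, which leads to the following question.

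QUESTION. *Does differential privacy survive when the source can fix some bits as well as bias all of them?*

Dodis and Yao [DY15] proved that any solution for Hamming weight queries is constrained by $\rho>2^{b\log(1+\delta)-9}/\xi$. Yao and Li [YL15] stated the following positive answer. Its explicit constant $C(\delta,b)$ is recalled in Section 2.

**Main Theorem** ([YL15, Theorem 4]). *Hamming weight queries admit an explicit mechanism that is $(\mathcal{BCL}(\delta,b),\xi)$-differentially private and $(\mathcal U,\rho)$-accurate, with parameters satisfying*
$$\rho>\frac{C(\delta,b)}{\xi}>\frac{2^{b\log(1+\delta)-9}}{\xi}.\tag{1}$$

The only earlier arguments we know are those of [DLMV12], for $b=0$, and of [YL15]. Both encode the Laplace distribution by subintervals of $[0,1]$. They must therefore estimate the lengths of these intervals case by case, truncate their endpoints, and control common prefixes of binary expansions.

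**Our Results and Techniques.**

We keep the idea of adding noise and then rounding, but change the noise. Cut the integers into cells of $m$ consecutive points. We choose a cell by a unary code whose letters are majorities of $2b+1$ source bits. The source cannot rule out either value of such a majority, so adjacent cells have comparable probabilities. We then choose a point of the cell with $\log m$ further bits, so each point carries a small share of its cell.

After rounding to a multiple of $2m$, each output corresponds to a window of $2m$ noise values. Changing one record moves the window by one point, and the window contains a whole cell adjacent to the cell of that point. This is the entire privacy argument. Our contributions are the following.

- *We prove the Main Theorem for every $\xi>0$ and for all queries of sensitivity one. We bound the error explicitly, under the BCL source as well as the uniform one (Theorem 3). The proof occupies Sections 3, 4.1 and 4.2 and uses no outside result.*
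- *We show that the mechanism of [YL15] is not differentially private for any $b\ge 1$, so a different mechanism is needed (Appendix A). Section 4.3 says which of the intermediate numerical claims of [YL15] our mechanism recovers.*
- *We show that our dependence on $\xi$ is optimal. In particular, for $\delta>0$ the Main Theorem cannot be strengthened to cover every pair $(\xi,\rho)$ that satisfies (1) (Theorem 4).*

The ingredients have earlier sources. Rounding to make the coin sets overlap is due to [DLMV12]. Majority is the standard defense against bit fixing [LLS89, BL89]. With fair coins, our noise is a geometric mixture of uniform distributions, that is, a staircase distribution as studied by Geng and Viswanath [GV12], who also sample it in stages. What we add is their combination and its analysis for BCL sources.

## 2 Preliminaries

Logarithms are to base $2$. Fix $0\le\delta<1$ and an integer $b\ge0$, and put
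$$p=\frac{1+\delta}{2},\qquad q=\frac{1-\delta}{2},\qquad \eta=q^{\,b+1},\qquad \alpha=\log\frac1p\in(0,1].$$
A *source* is a family of distributions on infinite bit sequences $\mathbf r=r_1r_2\ldots$. The source $\mathcal U$ contains only the uniform distribution $U$.

**Definition 1** ([Dod01]). *A distribution belongs to $\mathcal{BCL}(\delta,b)$ if, after each prefix of positive probability, the next bit is either*

*(A) fixed, meaning that one value has conditional probability $1$; or*

*(B) free, meaning that both values have conditional probability in $[q,p]$;*

*and no prefix of positive probability contains more than $b$ fixed bits. We write $\mathcal{SV}(\delta)=\mathcal{BCL}(\delta,0)$.*

The positions of the fixed bits may depend on the earlier bits.

Databases are *neighbors* if they differ in one record. Let $\mathcal F_1$ be the family of integer-valued queries $f$ with $|f(D_1)-f(D_2)|\le1$ for all neighbors $D_1,D_2$. It contains the Hamming weight query, which counts the ones in a database of bits. A mechanism $M$ returns an integer $M(D,f;\mathbf r)$.

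**Definition 2** ([DLMV12]). *Let $\mathcal R$ be a source and $\mathcal F$ a family of queries. A mechanism $M$ is $(\mathcal R,\xi)$-differentially private for $\mathcal F$ if*
$$\Pr_{\mathbf r\leftarrow R}[M(D_1,f;\mathbf r)=z]\le(1+\xi)\Pr_{\mathbf r\leftarrow R}[M(D_2,f;\mathbf r)=z]$$
*for all $R\in\mathcal R$, $f\in\mathcal F$, $z\in\mathbb Z$ and neighbors $D_1,D_2$. It is $(\mathcal R,\rho)$-accurate if*
$$\mathbb E_{\mathbf r\leftarrow R}\,|M(D,f;\mathbf r)-f(D)|\le\rho$$
*for all $R\in\mathcal R$, $f\in\mathcal F$ and $D$.*

As in [DLMV12, YL15], mechanisms must have *finite precision*: for each $D,f,z$, some fixed finite number of bits decides whether the output is $z$.

In our notation, the constant in (1) is
$$C(\delta,b)=\frac{8e(2^b+1)K}{p(1-p^2)},\qquad\text{where}\quad K=p^{-b}\Big(\frac pq\Big)^{\log\left(\frac{2e(2^b+1)}{1-e^{-1}}+1\right)}\ge1 .$$

## 3 Two Properties of BCL Sources

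The following lemma contains all that we use about the source.

**Lemma 1.** *Let $R\in\mathcal{BCL}(\delta,b)$, and condition on any prefix of positive probability.*

1. *The next $\ell$ bits equal any given string with probability at most $p^{\ell-b}$.*
2. *The majority of the next $2b+1$ bits equals any given $v\in\{0,1\}$ with probability at least $\eta$.*

*Proof.* (1) If the probability is nonzero, it is a product of $\ell$ conditional probabilities. At least $\ell-b$ of them belong to free bits and are at most $p$.

(2) Extend the prefix one bit at a time, taking the forced value at a fixed bit and $v$ at a free bit. Stop after $b+1$ free bits. This extension has length at most $2b+1$ and conditional probability at least $q^{b+1}$. It contains at least $b+1$ copies of $v$, so it makes the majority $v$. $\square$

*Remark 1.* We do not need the sufficient condition for privacy in [YL15, Theorem 1], which is correct. Its proof amounts to the following observation. Two strings of positive probability that differ only in their last $k\le c$ bits have probability ratio at most $p^{k-b}/q^k\le(p/q)^cp^{-b}$. For sets of such strings, a ratio $\zeta$ of cardinalities therefore gives a ratio of at most $(p/q)^cp^{-b}\zeta$ of probabilities.

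## 4 A Private and Accurate Mechanism for BCL Sources

We first describe the mechanism, then prove its privacy and utility, and finally compare it with earlier work.

### 4.1 Explicit Construction

Let $\ell\ge0$ be an integer and $m=2^\ell$. To each $g\in\mathbb Z$ attach the *cell* $C_g=\{mg-m+1,\ldots,mg\}$ and a word $w_g$, namely $w_g=1^g0$ for $g\ge1$ and $w_g=0^{1-g}1$ for $g\le0$:

| $g$ | $\cdots$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $\cdots$ |
|---|---|---|---|---|---|---|---|---|
| $w_g$ | $\cdots$ | $0001$ | $001$ | $01$ | $10$ | $110$ | $1110$ | $\cdots$ |

**The mechanism $M_\ell$,** on input $D$ and $f$:

**Step 1.** *Read blocks of $2b+1$ bits and write down the majority of each, until both values have appeared. The word written is $w_G$ for a unique integer $G$.*

**Step 2.** *Read the next $\ell$ bits as an integer $S\in\{0,\ldots,m-1\}$. Let $N=mG-S$, a point of $C_G$.*

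**Step 3.** *Output the multiple of $2m$ nearest to $f(D)+N$, breaking ties upward.*

Each event $N=x$ is decided by a fixed finite prefix, and each output arises from $2m$ values of $N$. Hence $M_\ell$ has finite precision.

### 4.2 Analysis of Differential Privacy and Utility

The key fact is that a single point is much less likely than a cell adjacent to its own.

**Lemma 2.** *Let $x\in C_g$ and $g'=g\pm1$. Then*
$$\Pr[N=x]\le\xi\cdot\Pr[N\in C_{g'}],$$
*with $\xi=p^{\ell-b}/\eta^2$ under any $R\in\mathcal{BCL}(\delta,b)$, and with $\xi=2/m$ under $U$.*

*Proof.* Conditioning on the bits read in Step 1 and applying Lemma 1(1) gives
$$\Pr[N=x]\le p^{\ell-b}\Pr[G=g].$$
Let $w$ be the longest common prefix of $w_g$ and $w_{g'}$, and let $E$ be the event that the sequence of block majorities begins with $w$. The word $w_{g'}$ extends $w$ by at most two letters. So Lemma 1(2), applied at most twice, gives
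$$\Pr[N\in C_{g'}]=\Pr[G=g']\ge\eta^2\Pr[E]\ge\eta^2\Pr[G=g].$$
The first claim follows.

Under $U$ the majorities are independent fair bits. Thus $\Pr[N=x]=2^{-|w_g|}/m$ and $\Pr[N\in C_{g'}]=2^{-|w_{g'}|}\ge2^{-|w_g|-1}$. $\square$

**Theorem 1.** *For $\mathcal F_1$, the mechanism $M_\ell$ is $(\mathcal{BCL}(\delta,b),\,p^{\ell-b}/\eta^2)$-differentially private and $(\mathcal U,2/m)$-differentially private.*

*Proof.* Fix neighbors $D_1,D_2$ and an output $z$. We may assume that $|f(D_1)-f(D_2)|=1$ and that $z$ is a multiple of $2m$. On input $D_i$, the output is $z$ exactly when $N$ lies in the window
$$W_i=\{x\in\mathbb Z:\ z-m\le f(D_i)+x<z+m\}.$$
The set $W_1\setminus W_2$ is a single point $x$, say $x\in C_g$. The window $W_2$ consists of the $2m$ integers immediately after $x$ or the $2m$ integers immediately before $x$. It therefore contains all of $C_{g+1}$ or all of $C_{g-1}$. With $\xi$ as in Lemma 2,
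$$\Pr[N\in W_1]\le\Pr[N\in W_2]+\Pr[N=x]\le(1+\xi)\Pr[N\in W_2].\qquad\square$$

**Theorem 2.** *Under every $R\in\mathcal{BCL}(\delta,b)$, the mechanism $M_\ell$ halts with probability one. It is $(\mathcal{BCL}(\delta,b),(1+1/\eta)m)$-accurate and $(\mathcal U,3m)$-accurate.*

*Proof.* Let $L$ be the length of the initial run of equal majorities. By Lemma 1(2), $\Pr[L>k]\le(1-\eta)^k$ for all $k\ge0$. So $L$ is almost surely finite and $\mathbb E L\le1/\eta$. Under $U$ we have $\mathbb EL=2$. Finally, $|N|\le mL$ and rounding moves a number by at most $m$, so the error is at most $m(L+1)$. $\square$

Choosing $\ell$ now gives the result.

**Theorem 3.** *Let $0\le\delta<1$, $b\ge0$ and $\xi>0$, and put $\xi'=\min\{\xi,1\}$. There is an explicit finite-precision mechanism for $\mathcal F_1$ that is $(\mathcal{BCL}(\delta,b),\xi)$-differentially private, $(\mathcal U,3m)$-accurate and $(\mathcal{BCL}(\delta,b),(1+1/\eta)m)$-accurate, where*
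$$m\le2^{b+1}\Big(\frac1{\eta^2\xi'}\Big)^{1/\alpha}.$$
*In particular, the Main Theorem holds for every $\xi>0$.*

*Proof.* Take $M_\ell$ with $\ell=b+\lceil\alpha^{-1}\log(1/(\eta^2\xi'))\rceil$. Then $m=2^\ell$ obeys the stated bound, and $p^{\ell-b}=2^{-\alpha(\ell-b)}\le\eta^2\xi$. Apply Theorems 1 and 2.

For the Main Theorem, take any $\rho\ge3m$ that exceeds $C(\delta,b)/\xi$. The second inequality in (1) holds because $C(\delta,b)>2^b\ge(1+\delta)^b$. $\square$

### 4.3 Comparison with Earlier Work

The proof of the Main Theorem is complete, and nothing below is needed for it.

**SV sources.** For $b=0$ each block is one bit, and Theorem 3 reproves the feasibility result of [DLMV12], where the exponent $\alpha$ already appears. For general $b$, Lemma 1(2) says that the block majorities form an SV source with parameter $1-2\eta$. One could feed them to the mechanism of [DLMV12], but this would rely on its longer analysis and would make the exponent depend on $b$.

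**Lower bounds.** For fixed $\delta>0$ and small fixed $\xi$, our error is $2^{O(b)}$, and the bound of [DY15] shows that exponential growth is necessary. Appendix B proves two further limitations.

**Theorem 4.** *Let $\rho>0$ and $t=\lceil8\rho\rceil$. Let $M$ be a finite-precision $(\mathcal U,\rho)$-accurate mechanism for the Hamming weight of databases with at least $t$ bits.*

1. *If $M$ is $(\mathcal{SV}(\delta),\xi)$-differentially private, then $2t\ge\xi^{-1/\alpha}$.*
2. *If $\delta>0$ and $M$ is $(\mathcal U,\xi)$-differentially private and $(\mathcal{BCL}(\delta,b),\rho)$-accurate, then $(1+\delta)^b\le2(1+\xi)^t$.*

Since $\mathcal{SV}(\delta)\subseteq\mathcal{BCL}(\delta,b)$, Theorems 3 and 4(1) show that the optimal error is $\Theta_{\delta,b}(\xi^{-1/\alpha})$ as $\xi\to0$. For $\delta>0$ we have $\alpha<1$. Thus (1) is a constraint met by the parameters of the mechanism, and cannot be a sufficient condition for a mechanism to exist.

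**The intermediate claims of [YL15].** For $1/\varepsilon\in\mathbb Z^+$, let
$$\xi_\varepsilon=K\big(2e(2^b+1)\varepsilon+1\big)>1,\qquad \rho_\varepsilon=\frac4{\varepsilon\,pq(1+p)}\ge\frac8\varepsilon .$$
Theorems 2 and 3 of [YL15], with the constant from their Appendix B, attribute four properties to their truncated Laplace mechanism:

- (i) $(\mathcal U,2e\varepsilon)$-privacy;
- (ii) $(\mathcal U,\rho_\varepsilon)$-accuracy;
- (iii) $(\mathcal{BCL}(\delta,b),\xi_\varepsilon)$-privacy;
- (iv) $(\mathcal{BCL}(\delta,b),\rho_\varepsilon)$-accuracy.

Take $\ell=\lceil\log(1/\varepsilon)\rceil$, so that $1/\varepsilon\le m<2/\varepsilon$. Then $M_\ell$ always satisfies (i) and (ii).

If $b=0$, it satisfies all four. For (iii), note that $K\ge(p/q)^2$. So $p^\ell/q^2\le K$ when $\ell\ge2$, while for $\ell\le1$ we have $\varepsilon\ge\frac12$ and $p^\ell/q^2\le4K\le\xi_\varepsilon$. For (iv), we have $(1+1/q)m<2(1+q)/(\varepsilon q)\le\rho_\varepsilon$, because $p(1+q)\le1$ and $1+p\le2$.

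If $b\ge1$, then $M_\ell$ satisfies (iii) whenever $p^{\ell-b}\le\eta^2$, hence for all but finitely many $\varepsilon$. We do not claim (iii) for the remaining $\varepsilon$, and in place of (iv) we have the $b$-dependent bound of Theorem 2. Neither property is established by [YL15] for general $b$. Their mechanism violates (iii) for every $\varepsilon$ and every $b\ge1$ (Appendix A). Moreover, by Theorem 4(2), no mechanism satisfies both (i) and (iv) when $\delta>0$ and $b$ is large in terms of $\delta$ and $\varepsilon$.

## References

[AR89] N. Alon and M.O. Rabin. Biased coins and randomized algorithms. *Advances in Computing Research* 5, pages 499-507, 1989.

[BL89] M. Ben-Or and N. Linial. Collective coin flipping. *Advances in Computing Research* 5, pages 91-116, 1989.

[DLMV12] Y. Dodis, A. López-Alt, I. Mironov, and S. Vadhan. Differential privacy with imperfect randomness. *CRYPTO 2012*, pages 497-516.

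[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC 2006*, pages 265-284.

[Dod01] Y. Dodis. New imperfect random source with applications to coin-flipping. *ICALP 2001*, pages 297-309.

[DY15] Y. Dodis and Y. Yao. Privacy with imperfect randomness. *CRYPTO (2) 2015*, pages 463-482.

[GV12] Q. Geng and P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186.

[LLS89] D. Lichtenstein, N. Linial, and M. Saks. Some extremal problems arising from discrete control processes. *Combinatorica*, 9(3): 269-287, 1989.

[SV86] M. Santha and U.V. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.*, 33(1): 75-87, 1986.

[YL15] Y. Yao and Z. Li. Achieving differential privacy with bias-control limited source. Cryptology ePrint Archive, Paper 2015/360. All theorem numbers and comments above refer to this manuscript.

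## A Why the Mechanism of [YL15] Must Be Replaced

Let $F_y$ be the distribution function of the Laplace law with mean $y$ and scale $1/\varepsilon$. For a true answer $y$, the mechanism in Section 4.1 of [YL15] assigns to the output $k/\varepsilon$ the interval
$$I_y(k)=\Big[F_y\Big(\frac{k-1/2}{\varepsilon}\Big),\ F_y\Big(\frac{k+1/2}{\varepsilon}\Big)\Big).$$
It rounds the endpoints to $n=\lfloor\log(2(2^b+1)/|I_y(k)|)\rfloor$ binary digits. It returns $k/\varepsilon$ when $0.r_1\ldots r_n$ lies in the rounded interval.

**Proposition 1.** *For $b\ge1$ and databases of at least $2/\varepsilon$ bits, this mechanism is not $(\mathcal{BCL}(\delta,b),\xi)$-differentially private for the Hamming weight query, for any finite $\xi$.*

*Proof.* Let $R$ fix $r_1=0$ and choose all other bits uniformly. Then $R\in\mathcal{BCL}(\delta,b)$, and $0.r_1\ldots r_n$ is uniform on the multiples of $2^{-n}$ in $[0,\frac12)$.

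Since $F_y(y)=\frac12$, both endpoints of $I_0(1)$ exceed $\frac12$, and both endpoints of $I_{2/\varepsilon}(1)$ are below $\frac12$. Rounding does not carry an endpoint past $\frac12$. It also leaves each interval nonempty, because $|I_y(k)|>2\cdot2^{-n}$.

Hence, under $R$, the output $1/\varepsilon$ has probability zero at weight $0$ and positive probability at weight $2/\varepsilon$. But differential privacy preserves probability zero along any chain of neighboring databases. $\square$

The faulty step is in the proof of [YL15, Proposition 1]. It equates the length of an interval with the fraction of the support of the source lying in that interval. For the distribution above and the interval $[\frac12,1)$, these are $\frac12$ and $0$.

## B Proof of Theorem 4

We begin with an amplification lemma. For indicator functions, bounds of this kind go back to Alon and Rabin [AR89]. We need a signed version.

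**Lemma 3.** *If $h:\{0,1\}^n\to\{-1,0,1\}$ has uniform mean $\mu\ge0$, then $\mathbb E_R\,h\ge\mu^\alpha$ for some $R\in\mathcal{SV}(\delta)$.*

*Proof.* We use induction on $n$. For $n=0$ we have $\mu\in\{0,1\}$, and the claim is clear. Otherwise, the two values of the first bit give conditional means $\mu+d\le1$ and $\mu-d$, with $d\ge0$. Give these values probabilities $p$ and $q$ respectively.

Case 1: $d\le\mu$. Induction in both halves achieves at least $p(\mu+d)^\alpha+q(\mu-d)^\alpha$. This expression is concave in $d$. It equals $\mu^\alpha$ at $d=0$, and also at $d=\mu$ because $p2^\alpha=1$. So it is at least $\mu^\alpha$.

Case 2: $d>\mu$. Induction in the first half and uniform bits in the second achieve at least $p(\mu+d)^\alpha+q(\mu-d)$. This equals $\mu^\alpha$ at $d=\mu$, and its derivative in $d$ is at least $p\alpha-q$ while $\mu+d\le1$. Finally, $p\alpha-q=p\log(1/p)-(1-p)$ is nonnegative, since it is concave in $p$ and vanishes at $p=\frac12$ and $p=1$. $\square$

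The next lemma is the event-forcing result of Dodis [Dod01], with a proof for completeness.

**Lemma 4.** *Let $\delta>0$, and let an event $A$ depend on the first $n$ bits and have uniform probability $\mu>0$. Then $\Pr_R[A]\ge1-1/(\mu(1+\delta)^b)$ for some $R\in\mathcal{BCL}(\delta,b)$.*

*Proof.* Let $X$ be the uniform probability of $A$ given the bits so far, and let $J$ count the bits fixed so far. The two values of the next bit change $X$ to $X(1+\theta)$ and $X(1-\theta)$, for some $\theta\in[0,1]$. If $\theta\ge\delta$, fix the favorable value. Otherwise give it probability $p$. Stop after $n$ bits or when $J=b$, and use uniform bits afterwards.

Up to the stopping time, $X$ stays positive and $(1+\delta)^J/X$ is a supermartingale. Indeed, a fixed bit multiplies it by $(1+\delta)/(1+\theta)\le1$, and a free bit multiplies it in expectation by
$$\frac p{1+\theta}+\frac q{1-\theta}=\frac{1-\delta\theta}{1-\theta^2}\le1 .$$
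Its initial value is $1/\mu$, and $X\le1$. Hence the process stops with $J=b$ with probability at most $1/(\mu(1+\delta)^b)$. In every other case $X>0$ after $n$ bits, which means that $A$ occurs. $\square$

*Proof of Theorem 4.* Take a chain of neighbors $D_0,\ldots,D_t$ in which $D_i$ has weight $i$. Let $A_i$ be the event that the output on $D_i$ lies in the finite set $\{z\in\mathbb Z:|z-t|<t/2\}$. By finite precision, these events depend on finitely many bits. Markov's inequality gives
$$\Pr_U[A_0]\le\tfrac14,\qquad\Pr_U[A_t]\ge\tfrac34 .$$

(1) For some $i$, the function $h=\mathbf 1_{A_i}-\mathbf 1_{A_{i-1}}$ has uniform mean at least $1/(2t)$. For the distribution $R$ given by Lemma 3, privacy yields
$$(2t)^{-\alpha}\le\Pr_R[A_i]-\Pr_R[A_{i-1}]\le\xi\Pr_R[A_{i-1}]\le\xi .$$

(2) Privacy under $U$ gives $\mu=\Pr_U[A_0]\ge\frac34(1+\xi)^{-t}$. Accuracy and Markov's inequality give $\Pr_R[A_0]\le\frac14$ for every $R\in\mathcal{BCL}(\delta,b)$. Lemma 4 then forces $\mu(1+\delta)^b\le\frac43$. Hence $(1+\delta)^b\le\frac{16}9(1+\xi)^t\le2(1+\xi)^t$. $\square$
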